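# Learning the Base Measure from Pairwise Measurements: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semiparametric model of Chen, Yang, Xie and Wang (2018), a pairwise measurement follows a natural exponential family whose parameter is a difference of scores and whose base measure is unknown. Their contrastive estimator learns the scores without the base measure. We ask when the base measure can be learned without the scores. For log-concave base measures on a finite response scale and uniformly sampled pairs, we find the exact critical sample size. It is linear in the number of items and is determined by the Hellinger affinity between a response and its unit shift. Above it, a conditional likelihood estimator converges at the root-$n$ rate, even when the scores cannot be estimated consistently. Below it, no estimator attains this rate in the local minimax sense on the realized design. At the Bradley-Terry-Luce model with equal scores, the threshold is exactly two comparisons per item.

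## 1 Introduction

A model of graded comparisons has two ingredients. The scores describe the items, and the base measure describes how the response scale is used. The base measure encodes, for example, home advantage, a judge's preference for the answer shown first, and the tendency to declare a tie. Chen et al. (2018) treat it as a nuisance and cancel it by contrasting measurements with each other. In this paper we exchange the two roles, so that the base measure is the target and the scores are the nuisance.

The question is most interesting when the number of measurements $n$ is proportional to the number of items $d$. The scores then cannot be estimated consistently. They cancel around cycles of the comparison graph, but a sparse random graph has only a bounded expected number of cycles of each fixed length. For Gaussian responses this is harmless. The residuals have one degree of freedom per independent cycle, so the noise variance is root-$n$ estimable as soon as a giant component appears, at one comparison per item on average.

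We show that finite response scales have a different threshold, which is strictly larger and depends on the parameters. It separates two regimes. Below it, the net totals of the items determine all but a bounded number of the responses, and a small change in the base measure can be imitated by changing the scores. Above it, the totals leave a constant fraction of the responses uncertain, and this residual randomness carries information of order $n$.

**Related Work:** Generalized Bradley-Terry models with a known base measure are studied by Fageot et al. (2024). Estimating a common parameter alongside many scores is an incidental parameter problem (Neyman and Scott, 1948). Conditioning on sufficient statistics is the classical remedy (Andersen, 1970), and our estimator is an instance of it.

For paired comparisons, Yan (2025) analyzes joint maximum likelihood for covariate effects such as home advantage and identifies an asymptotic bias. That theory requires a growing number of comparisons per item; see Fang et al. (2026) for a survey. In network models, Graham (2017), Jochmans (2018) and Muris et al. (2025) cancel fixed effects on four-vertex configurations. The analogous four-cycles are too rare in our regime. We know of no earlier exact threshold for this estimation problem.

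The form of our threshold has a precedent in the planted matching problem. There, a recovery threshold involving a Hellinger affinity was predicted by Semerjian et al. (2020) and proved by Ding et al. (2023). We borrow their idea of weighting alternative paths by square roots of likelihood ratios. Our lower bound also draws on the idea of approximating an optimal value by local computations (Nguyen and Onak, 2008).

**Main Contribution:** We prove both sides of the threshold. (i) The conditional estimator has sub-Gaussian error of order $n^{-1/2}$ whenever $n$ exceeds the critical value by any fixed factor. (ii) When $n$ falls short by any fixed factor, no estimator attains this rate for any linear functional of the log-ratios of the base measure. This holds even if every score is known up to an arbitrarily small constant.

**Organization:** The model appears in §2 and the estimator in §3. We state the results in §4, evaluate the threshold in §5, and conclude in §6. Complete proofs are in §A and §B.

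**Notation:** We write $[n]=\{1,\dots,n\}$, $e_k$ for a standard basis vector, and $\|\cdot\|_2$ for the Euclidean or spectral norm. Entropy is denoted by $H$ and binary entropy by $h_2$. Positive constants $c,C$ may change between lines and depend only on the quantities $q,\alpha,\varepsilon$ introduced below.

## 2 Background

We consider one user in the model of Chen et al. (2018), with scores $\theta\in\mathbb R^d$ and responses in $\{0,\dots,q\}$. The design $\mathcal D=\{(k_i,\ell_i)\}_{i\in[n]}$ consists of independent, uniformly distributed ordered pairs of distinct items. We view it as a multigraph on $[d]$. Given $\mathcal D$, the responses are independent, and

$$y_i\sim p_{\theta_{k_i}-\theta_{\ell_i}},\qquad p_t(a)=\frac{f(a)e^{ta}}{\sum_{a'=0}^q f(a')e^{ta'}}. \tag{2.1}$$

The base measure $f>0$ matters only up to a constant factor. We therefore parametrize it by $\gamma\in\mathbb R^q$, where $\gamma_a=\log\{f(a)/f(a-1)\}$.

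Let $A$ be the $d\times n$ matrix with columns $b_i=e_{k_i}-e_{\ell_i}$. Define the net totals and the level counts by

$$S=Ay,\qquad T_a(y)=\#\{i:y_i\ge a\},\quad a\in[q].$$

Then the likelihood satisfies

$$\mathbb P_{\theta,\gamma}(y)\propto\exp\{\langle\theta,S\rangle+\langle\gamma,T\rangle\}. \tag{2.2}$$

Probabilities and moments with subscripts $\theta,\gamma$ are conditional on $\mathcal D$. Those without subscripts also average over $\mathcal D$.

**Bradley-Terry-Luce Model:** For $q=1$, the first item wins with log-odds $\theta_k-\theta_\ell+\gamma$. Thus $\gamma$ is the home advantage or position bias.

**Davidson Model:** For $q=2$ and $f=(1,\nu,1)$, the responses are loss, tie and win, and $\nu$ is the tie parameter (Davidson, 1970).

**Rating Scale Model:** For general $q$, the model is the adjacent-categories logit model with arbitrary category intercepts. Binomial and truncated Poisson responses are special cases.

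## 3 Contrastive Learning of the Base Measure

To cancel the base measure, one contrasts the data with rearrangements that preserve $T$. To cancel the scores, we use alternatives that preserve $S$. Define the virtual dataset

$$\mathcal V=\{y'\in\{0,\dots,q\}^n:Ay'=Ay\}.$$

**Contrastive Estimator:** Given a bound $\alpha$ on the parameters, let

$$\widehat\gamma\in\operatorname*{argmin}_{\|\gamma\|_\infty\le\alpha+1}L_n(\gamma),\qquad L_n(\gamma)=\log\sum_{y'\in\mathcal V}\exp\langle\gamma,T(y')-T(y)\rangle. \tag{3.1}$$

**Why It Works:** By (2.2), $L_n$ is the negative log-likelihood of $y$ given $S$, whatever the scores are. It is convex, with

$$\nabla L_n(\gamma)=\mathbb E_{\theta,\gamma}[T\mid S]-T,\qquad \nabla^2L_n(\gamma)=\operatorname{Cov}_{\theta,\gamma}(T\mid S). \tag{3.2}$$

Neither expression depends on $\theta$. At the true parameter the gradient is of order at most $\sqrt n$. The difficulty is to decide when the Hessian is of order $n$.

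## 4 Main Results

Fix a reference point $(\theta^*,\gamma^*)$ that does not depend on the design. Write $p_t^*$ for (2.1) at $\gamma^*$, and $\mathbb P^*$ for $\mathbb P_{\theta^*,\gamma^*}$.

**Assumption 4.1** (Boundedness). $\|\theta^*\|_\infty\le\alpha$ and $\|\gamma^*\|_\infty\le\alpha$.

**Assumption 4.2** (Log-concavity). $\gamma_1^*\ge\dots\ge\gamma_q^*$.

The second assumption is vacuous for binary responses. Define the shift affinity $B$, the symmetric matrix $K\in\mathbb R^{d\times d}$, and the critical sample size $n_c$ by

$$B(t)=\sum_{a=0}^{q-1}\sqrt{p^*_t(a)p^*_t(a+1)},\qquad K_{k\ell}=B(\theta_k^*-\theta_\ell^*)+B(\theta_\ell^*-\theta_k^*),\qquad n_c=\frac{d^2}{\|K\|_2}. \tag{4.1}$$

The entries of $K$ lie in $[c,2]$, so $d/2\le n_c\le Cd$. From now on, both assumptions hold and $q$, $\alpha$ and $\varepsilon\in(0,1)$ are fixed. We first describe what changes in the data at $n_c$.

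**Proposition 4.3.** Let $d\ge C$ and let the responses follow $\mathbb P^*$.

(i) If $n\ge(1+\varepsilon)n_c$, every reconstruction of $y$ from $(\mathcal D,S)$ has at least $cn$ wrong coordinates in expectation.

(ii) If $n\le(1-\varepsilon)n_c$, a maximizer of $\mathbb P^*$ over $\mathcal V$ has at most $C$ wrong coordinates in expectation.

*Proof.* See §A.4. ∎

The main theorem shows that estimation of the base measure has the same threshold. Define the neighborhood

$$\mathcal N_\rho=\{(\theta,\gamma):\|\theta-\theta^*\|_\infty\le\rho,\ \|\gamma-\gamma^*\|_\infty\le\rho\}.$$

Its members need not be log-concave.

**Theorem 4.4.**

(i) There is $\rho=\rho(q,\alpha,\varepsilon)>0$ such that the following holds. If $n\ge(1+\varepsilon)n_c$ and $d\ge C$, then with probability at least $1-Ce^{-cn}$ over the design,

$$\sup_{(\theta,\gamma)\in\mathcal N_\rho}\mathbb P_{\theta,\gamma}\big(\|\widehat\gamma-\gamma\|_2>x/\sqrt n\big)\le Ce^{-cx^2}\quad\text{for all }x\ge0.$$

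(ii) Suppose that $n\le(1-\varepsilon)n_c$ and $n\to\infty$. Fix any $\rho>0$, any $x>0$ and any unit vector $u\in\mathbb R^q$. With probability tending to one over the design,

$$\inf_{\widetilde\gamma}\ \sup_{(\theta,\gamma)\in\mathcal N_\rho}\mathbb P_{\theta,\gamma}\big(|\langle u,\widetilde\gamma-\gamma\rangle|\ge x/\sqrt n\big)\ge\tfrac14.$$

The infimum is over all estimators, including those that know $(\theta^*,\gamma^*)$.

*Proof Sketch.* Above $n_c$, there are many disjoint long paths along which the responses can be shifted at little cost in likelihood. This gives $y$ entropy of order $d$ given $S$. We then isolate random bits in the responses whose coefficients in $T$ are independently random, which converts entropy into curvature of $L_n$.

Below $n_c$, we approximate $\langle u,T\rangle$ by a difference of optimal values of two flow problems with input $S$. These values are in turn approximated by sums of local functions of $S$. Any such sum is, up to a constant, the score function of a perturbation of a suitable prior on $\theta$. That perturbation hides a change in $\gamma$. See §A for details. ∎

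Thus $n$ times the local minimax squared error is bounded above the threshold and diverges below it. The rate in (i) cannot be improved even when the scores are known. The estimator uses neither the reference point nor $\rho$.

Both parts condition on the comparison graph, as in the fixed-design minimax theory of Shah et al. (2016). The least favorable scores in (ii) depend on that graph. Part (ii) therefore does not address methods that rely on exact independence between the true scores and the design. Part (i) holds with or without such independence.

## 5 Numerical Examples

The critical number of comparisons per item is $2n_c/d$, which equals $1/B(0)$ when the reference scores are equal. The following values are exact evaluations of (4.1).

| Base measure | Reference scores | Critical comparisons per item |
|---|---|---|
| Binary, no position bias | equal | $2$ |
| Binary, position bias $\gamma$ | equal | $2\cosh(\gamma/2)$ |
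| Binary, no position bias | two equal-sized groups with gap $s$ | $4/(1+\operatorname{sech}(s/2))$ |
| Davidson, $\nu\ge1$ | equal | $(2+\nu)/(2\sqrt\nu)$ |
| Uniform on $q+1$ levels | equal | $1+1/q$ |

There is also an optimal base measure for each scale. The quantity $2B(t)$ is the quadratic form of the adjacency matrix of a path on $q+1$ vertices, evaluated at the unit vector $\sqrt{p_t^*}$. Hence $B(t)\le\cos(\pi/(q+2))$, and

$$2n_c/d\ge\sec\frac{\pi}{q+2}>1.$$

Equality holds for equal scores and the log-concave base measure $f(a)=\sin^2\{\pi(a+1)/(q+2)\}$. Every finite scale thus has a range of $n$ in which the graph has linearly many independent cycles but root-$n$ estimation fails in the sense of Theorem 4.4(ii).

## 6 Conclusion

The base measure can be learned at the parametric rate long before the scores can be learned consistently. The transition occurs when the item totals stop determining the responses. We have not determined the exact rate below or at the threshold, and we make no claim about the cost of computing (3.1). Base measures that are not log-concave and low-rank score matrices with many users also remain open.

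## A Proofs of the Main Results

### A.1 Routes and four lemmas

A *route* $P$ is a simple path or cycle in $\mathcal D$, together with a direction of travel. Two parallel edges form a cycle. Put $\xi_i^P=1$ if $P$ traverses edge $i$ from $k_i$ to $\ell_i$, put $\xi_i^P=-1$ for the opposite direction, and put $\xi^P_i=0$ off $P$. Then $A\xi^P=0$ for a cycle, and $\|A\xi^P\|_1=2$ for a path.

Write $p_i^*$ for the law of $y_i$ under $\mathbb P^*$. The *gain* of a route is

$$r(P)=\sum_{i\in P}r_i,\qquad r_i=\log\frac{p_i^*(y_i+\xi_i^P)}{p_i^*(y_i)},$$

where $r_i=-\infty$ if the shifted response leaves the scale. In either direction, the $\mathbb P^*$-mean of $e^{r_i/2}$ is $B_i:=B(\theta^*_{k_i}-\theta^*_{\ell_i})$.

Let $\Lambda=n\|K\|_2/(d(d-1))$. Summing over vertex sequences, edge indices and orientations gives

$$\mathbb E\sum_{\text{paths of length }L}\ \prod_{i\in P}B_i\le d\Lambda^L,\qquad \mathbb E\sum_{\text{cycles of length }L}\ \prod_{i\in P}B_i\le C\Lambda^L. \tag{A.1}$$

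Here we used $\mathbf 1^\top K^L\mathbf 1\le d\|K\|_2^L$ and $\operatorname{Tr}K^L\le\|K\|_{\mathrm F}^2\|K\|_2^{L-2}\le C\|K\|_2^L$.

In the first three lemmas, $n\ge(1+\varepsilon)n_c$ and $d\ge C$. Set $n_0=\lceil(1+\varepsilon/2)n_c\rceil$, so that $n_0\le2n_c$ and $n-n_0\ge cn$. Let $S_0=\sum_{i\le n_0}y_ib_i$. For a random vector $X\in\mathbb Z^d$, define the overlap

$$\omega(X,b)=\sum_s\min\{\mathbb P(X=s\mid\mathcal D),\ \mathbb P(X=s+b\mid\mathcal D)\}.$$

Adding a conditionally independent vector to $X$ cannot decrease the overlap.

**Lemma A.1** (Entropy). Under $\mathbb P^*$, $H(y_1,\dots,y_{n_0}\mid S_0,\mathcal D)\ge cd$.

**Lemma A.2** (Overlap). Under $\mathbb P^*$, $\mathbb E\,\omega(S_0,b_i)\ge c$ for every $i>n_0$.

**Lemma A.3** (Curvature). There are constants $\rho_0\in(0,1]$ and $c_1>0$ with the following property. Fix a unit vector $u$ and $\gamma$ with $\|\gamma-\gamma^*\|_\infty\le\rho_0$. Then

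$$\mathbb E\,\mathbb P_{\theta^*,\gamma}\big(u^\top\nabla^2L_n(\gamma)u<c_1n\big)\le Ce^{-c_1n}.$$

The last lemma concerns the other regime. Given $\Delta$, call a vertex *light* if its degree lies in $[1,\Delta]$. There are at most $2n$ light vertices. Distances between them are measured in the subgraph they induce.

**Lemma A.4** (Local approximation). Let $n\le(1-\varepsilon)n_c$. There is a constant $\rho_1>0$ such that, for every $\eta>0$, there are $\Delta,R,C_\eta$ depending only on $(q,\alpha,\varepsilon,\eta)$ with the following property. For $n\ge C_\eta$ and any unit vector $u$, there is a design-dependent function $U(S)=\sum_{v\text{ light}}U_v(S)$ satisfying

$$\mathbb E\sup_{\mathcal N_{\rho_1}}\operatorname{Var}_{\theta,\gamma}\big(\langle u,T\rangle-U(S)\big)\le\eta n.$$

Each $U_v$ is bounded by $C_\eta$ and depends only on the totals of the light vertices within distance $R$ of $v$.

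### A.2 Proof of Theorem 4.4(i)

Take $\rho\le\rho_0/2$. The entries of $\nabla^2L_n$ are bounded by $n^2$, and their derivatives by $n^3$. Hence there is a fixed net of at most $Cn^C$ pairs $(\gamma,u)$ such that the bound $u^\top\nabla^2L_n(\gamma)u\ge c_1n$ on the net implies

$$\nabla^2L_n(\gamma)\succeq(c_1n/2)I\quad\text{whenever }\|\gamma-\gamma^*\|_\infty\le2\rho. \tag{A.2}$$

For such $\gamma$ and any $(\theta',\gamma')\in\mathcal N_\rho$, we have $\mathbb P_{\theta',\gamma'}(y)\le e^{C\rho n}\mathbb P_{\theta^*,\gamma}(y)$ for every $y$. Lemma A.3 therefore gives

$$\mathbb E\sup_{\mathcal N_\rho}\mathbb P_{\theta',\gamma'}\big(\text{(A.2) fails}\big)\le Cn^Ce^{(C\rho-c_1)n}.$$

Choose $\rho$ small. By Markov's inequality, the supremum is at most $Ce^{-cn}$ outside a set of designs of probability $Ce^{-cn}$.

Fix a design outside this set and a true parameter $(\theta',\gamma')\in\mathcal N_\rho$. Each centered $T_a$ is sub-Gaussian with variance proxy $n/4$. By Jensen's inequality, so is its conditional mean given $S$. By (3.2), $\|\nabla L_n(\gamma')\|_2>x\sqrt n$ has probability at most $Ce^{-cx^2}$.

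If (A.2) holds and $\|\nabla L_n(\gamma')\|_2<c_1n\rho/4$, then convexity and $L_n(\widehat\gamma)\le L_n(\gamma')$ imply

$$\|\widehat\gamma-\gamma'\|_2\le4\|\nabla L_n(\gamma')\|_2/(c_1n).$$

The tail probability is thus at most $Ce^{-cx^2}+Ce^{-cn}$. It vanishes for $x>C\sqrt n$, so the second term can be absorbed into the first. ∎

### A.3 Proof of Theorem 4.4(ii)

We may assume $\rho\le\rho_1$. Fix a small $\eta$, put $G=\langle u,T\rangle$, and take $U$ from Lemma A.4. With probability at least $1-\sqrt\eta$, the design satisfies

$$\sup_{\mathcal N_\rho}\operatorname{Var}_{\theta,\gamma}(G-U)\le\sqrt\eta\,n. \tag{A.3}$$

Fix such a design. In this proof, $O(\cdot)$ may depend on $\eta,\rho,x$, but not on $n$, $d$ or the design.

**The priors.** Let $J=q^2\Delta$. Let $\vartheta$ range over vectors with light coordinates in $[-\rho,\rho]$ and all other coordinates zero. For $0\le t\le2x/\sqrt n$, define a joint law by

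$$Q_t(d\vartheta,y)\propto\mathbb P^*(y)\exp\big\{\langle\vartheta,S\rangle+tG(y)-th(\vartheta)-\tfrac32J\|\vartheta\|_2^2\big\}\,d\vartheta,$$

where $h$ is chosen below. Given $\vartheta$, the responses follow $\mathbb P_{\theta^*+\vartheta,\gamma^*+tu}$. For large $n$, the marginal law $m_t$ of $y$ is therefore a mixture over $\mathcal N_\rho$.

Under $Q_0$ and given $y$, the light coordinates $\vartheta_v$ are independent, with densities proportional to $\exp(\vartheta_vS_v-3J\vartheta_v^2/2)$. These densities, indexed by the integers $|S_v|\le q\Delta$, are linearly independent in $L^2[-\rho,\rho]$. Their dual basis consists of smooth functions $\chi_j$ with

$$\mathbb E_{Q_0}[\chi_j(\vartheta_v)\mid y]=\mathbf 1\{S_v=j\}.$$

Expand each $U_v$ in products of such indicators over distinct vertices, and replace each indicator by its $\chi_j$. This defines $h=\sum_vh_v$ with $\mathbb E_{Q_0}[h\mid y]=U(S)$. Each $h_v$ involves $O(1)$ coordinates and is $O(1)$, as are its second derivatives. Each coordinate occurs in $O(1)$ terms. In particular, $\|\nabla^2h\|_2=O(1)$.

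**Variances under the mixture.** On the light coordinates, $\operatorname{Cov}(S\mid\vartheta)\preceq JI$. The negative log-density of $\vartheta$ under $Q_t$ has Hessian

$$3JI-\operatorname{Cov}(S\mid\vartheta)+t\nabla^2h\succeq JI$$

for large $n$. For such a density on a convex set, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}F\le J^{-1}\mathbb E\|\nabla F\|_2^2$.

Apply this to $F=\mathbb E[X\mid\vartheta]$, where $X$ is any function of $y$. We have $\|\nabla F\|_2^2=\|\operatorname{Cov}(X,S\mid\vartheta)\|_2^2\le J\operatorname{Var}(X\mid\vartheta)$. The law of total variance then gives

$$\operatorname{Var}_{m_t}X\le2\sup_{\mathcal N_\rho}\operatorname{Var}_{\theta,\gamma}X. \tag{A.4}$$

**Information in the mixture.** The Fisher information of the family $(m_t)$ is $I(t)=\operatorname{Var}_{m_t}(G-\mathbb E_{Q_t}[h\mid y])$.

We use a cumulant bound of Féray et al. (2016, Chapter 9). Consider a sum of $N$ variables bounded by $a$, with a dependency graph of maximum degree $D$. Its $j$-th cumulant is at most $2^{j-1}j^{j-2}N(D+1)^{j-1}a^j$ in absolute value.

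Applied to $h$ under $Q_0(\cdot\mid y)$, this bound shows that the cumulant series converges on a disc of constant radius. Since $Q_t(\cdot\mid y)$ is the tilt of that law by $e^{-th}$,

$$\mathbb E_{Q_t}[h\mid y]=U(S)-t\operatorname{Var}_{Q_0}(h\mid y)+O(t^2n)$$

uniformly in $y$. Changing one response changes $\operatorname{Var}_{Q_0}(h\mid y)$ by $O(1)$. By the Efron-Stein inequality and (A.4), its variance under $m_t$ is $O(n)$. Together with (A.3), this yields

$$\sqrt{I(t)}\le(2\sqrt\eta\,n)^{1/2}+O(1).$$

With $t_1=2x/\sqrt n$, we obtain

$$\operatorname{TV}(m_0,m_{t_1})\le\|\sqrt{m_0}-\sqrt{m_{t_1}}\|_2\le\tfrac12\int_0^{t_1}\sqrt{I(t)}\,dt\le x(2\sqrt\eta)^{1/2}+o(1).$$

For small $\eta$ and large $n$, this is at most $1/2$. The values of $\langle u,\gamma\rangle$ in the two mixtures differ by $2x/\sqrt n$. Under one of them, any estimator therefore errs by at least $x/\sqrt n$ with probability at least $1/4$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

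### A.4 Proof of Proposition 4.3

For (i), the Bayes error for $y_n$ is at least $c\,\mathbb E\,\omega(S-y_nb_n,b_n)$. This is at least $c\,\mathbb E\,\omega(S_0,b_n)$. Apply Lemma A.2 and the exchangeability of the measurements.

For (ii), let $\widehat y$ be a maximizer. The vector $\widehat y-y$ is an integer circulation. Hence every wrong coordinate lies on a cycle $P$ whose signs agree with those of $\widehat y-y$. Both $y+\xi^P$ and $\widehat y-\xi^P$ belong to $\mathcal V$. By log-concavity,

$$r(P)\ge\log\mathbb P^*(\widehat y)-\log\mathbb P^*(\widehat y-\xi^P)\ge0.$$

The number of errors is thus at most $\sum_{\text{cycles}}|P|e^{r(P)/2}$. By (A.1), its expectation is at most $C\sum_LL\Lambda^L\le C$. ∎

## B Proofs of the Lemmas

### B.1 Two facts about entropy

Let $X\in\mathbb Z^d$ have conditional mass function $\pi$ given side information $\mathcal G$. For $M>0$, define $\pi_M(s)=\sum_{s'}\pi(s')e^{-M\|s-s'\|_1}$. Summing over $s$ shows that

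$$\pi_M(X)\ge\pi(X),\qquad\mathbb E\frac{\pi_M(X)}{\pi(X)}\le\coth(M/2)^d. \tag{B.1}$$

**Lemma B.1.** Suppose $X=\sum_{i\le n}X_i$ and $\mathcal G=(\mathcal G_i)_{i\le n}$, where the pairs $(X_i,\mathcal G_i)$ are independent, $\|X_i\|_1\le2q$, and $d\le2n$. For every $\delta>0$, there is $c_\delta>0$ such that

$$\mathbb P\big(|\log\pi(X)-\mathbb E\log\pi(X)|>\delta n\big)\le3e^{-c_\delta n}.$$

*Proof.* Choose $M=M(\delta)$ so that $\coth(M/2)^d\le e^{\delta n/8}$. By (B.1), $\log\{\pi_M(X)/\pi(X)\}$ is nonnegative and has mean at most $\delta n/8$. It exceeds $\delta n/2$ with probability at most $e^{-3\delta n/8}$.

Now $\pi_M(X)$ is the average of $e^{-M\|X-X'\|_1}$ over a conditionally independent copy $X'$. Changing one pair $(X_i,\mathcal G_i)$ therefore changes its logarithm by at most $8qM$. McDiarmid's inequality finishes the proof. ∎

**Lemma B.2.** For each $a>0$ there is $\delta>0$ with the following property. If $z\in\{0,1\}^m$, $m\le n$ and $H(z)\ge an$, then $\operatorname{Cov}(z)$ has at least $\delta n$ eigenvalues of size at least $\delta$.

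*Proof.* Let $\Pi$ project onto the span of the eigenvectors with eigenvalues at least $\delta$, and suppose its rank is less than $\delta n$. The ball of radius $\sqrt n$ in its range has a $\sqrt{\delta n}$-net with at most $(3/\sqrt\delta)^{\delta n}$ points. Let $\widetilde z$ be the net point nearest to $\Pi(z-\mathbb Ez)$.

Then $\mathbb E\|z-\mathbb Ez-\widetilde z\|_2^2\le2\delta n$. Rounding $\mathbb Ez+\widetilde z$ recovers $z$ with at most $8\delta n$ errors in expectation. Thus

$$H(z)\le\delta n\log(3/\sqrt\delta)+nh_2(8\delta),$$

which is a contradiction for small $\delta$. ∎

### B.2 Proof of Lemma A.1

In this proof we use only the first $n_0$ measurements. Put $\lambda=\log(n_0/n_c)\ge c$ and $\delta=\lambda/16$. Retain each edge independently with probability $e^{-\lambda}$.

Let $L$ be a large constant. Call a path of length $L$ *good* if its edges are retained and all partial sums of its gains lie in $[-\delta L,\delta L]$. Let $N$ count good paths. Let $N_2$ count ordered pairs of good paths that share an edge, including identical pairs.

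**First moment.** Let $\psi$ be the positive unit eigenvector of $K$. Because the entries of $K$ are comparable, all $\psi_k$ lie between $c/\sqrt d$ and $C/\sqrt d$. Consequently every power of $\overline K=K/\|K\|_2$ has row sums at most $C$.

Mark a step from $k$ to $\ell$ by a sign $\xi$ and a response $a$, with $a,a+\xi\in\{0,\dots,q\}$. Give the marked step the weight

$$w=\sqrt{p_t^*(a)p_t^*(a+\xi)},\qquad t=\xi(\theta_k^*-\theta_\ell^*).$$

These weights sum to $K_{k\ell}$. The step probabilities $w\psi_\ell/(\|K\|_2\psi_k)$ define a Markov chain, which we start from its stationary law $(\psi_k^2)$.

The reversal $(k,\ell,\xi,a)\mapsto(\ell,k,-\xi,a+\xi)$ preserves the stationary probability of a step and negates its gain. The gains thus have mean zero, and they are bounded. All vertex transition probabilities are at least $c/d$, so covariances decay geometrically and the $j$-th partial sum has variance at most $Cj$.

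Apply Chebyshev's inequality at $C/\delta$ equally spaced times. For large $L$, all partial sums lie in $[-\delta L,\delta L]$ with probability at least $3/4$. A vertex is repeated with probability at most $CL^2/d$.

Now consider a marked sequence of distinct vertices $v_0,\dots,v_L$ with total gain $r$. Its probability under the chain is $\psi_{v_0}\psi_{v_L}\|K\|_2^{-L}\prod w$. Its expected number of retained copies in the data is

$$\frac{n_0(n_0-1)\cdots(n_0-L+1)}{\{e^\lambda d(d-1)\}^L}\,e^{-r/2}\prod w=(1+o(1))\,\|K\|_2^{-L}e^{-r/2}\prod w$$

as $d\to\infty$. Therefore $\mathbb EN\ge cde^{-\delta L/2}$.

**Second moment.** If the union of two intersecting paths contains a cycle, it has at least as many edges as vertices. Each edge contributes a factor at most $C/d$, so the expected number of such pairs is bounded independently of $d$.

Otherwise the union is a tree. The second path then consists of a segment shared with the first path and two possibly empty arms. There are at most $2(L+1)^3$ such shapes. If both paths are good, each arm has gain at least $-2\delta L$. The indicator that both satisfy the gain condition is thus at most

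$$\exp\{(r(P)+r(\text{arm}_1)+r(\text{arm}_2)+5\delta L)/2\},$$

where $P$ is the first path.

Every edge of the tree occurs once in this exponent. After taking expectations, it contributes at most $(1+o(1))\overline K_{k\ell}$. The tree is a union of at most five segments, so the row-sum bound makes the sum over vertex labels at most $Cd$. Hence $\mathbb EN_2\le CdL^3e^{5\delta L/2}$ for large $d$.

Let $m$ be the largest number of edge-disjoint good paths. Turán's theorem gives $m\ge N^2/N_2$. By Cauchy-Schwarz,

$$\mathbb Em\ge(\mathbb EN)^2/\mathbb EN_2\ge cdL^{-3}e^{-7\lambda L/32}.$$

**From paths to entropy.** Take $M=\lambda L/4$, and let $\pi$ be the law of $S_0$ given $\mathcal D$. Set

$$Z=\frac{\pi_M(S_0)}{\mathbb P^*(y)}=\sum_{y'}\frac{\mathbb P^*(y')}{\mathbb P^*(y)}e^{-M\|A(y'-y)\|_1}.$$

Form $\widetilde Z$ by keeping only those $y'$ that agree with $y$ off the retained edges, and multiplying each term by $e^\lambda$ per changed coordinate. Then $\mathbb E[\widetilde Z\mid\mathcal D,y]=Z$.

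Shifting along all $m$ disjoint good paths supplies one term of $\widetilde Z$. Hence $\log\widetilde Z\ge m(\lambda L-\delta L-2M)\ge m\lambda L/4$. By Jensen's inequality and (B.1),

$$H(y\mid S_0,\mathcal D)\ge\mathbb E\log Z-d\log\coth(M/2)\ge d\big(cL^{-2}e^{-7\lambda L/32}-3e^{-\lambda L/4}\big).$$

Since $7/32<1/4$, a sufficiently large constant $L$ proves the lemma. ∎

### B.3 Proof of Lemma A.2

We use the class of denormalized Lorentzian polynomials, which consists of certain homogeneous polynomials with nonnegative coefficients. It is closed under products and under extracting the coefficient of a power of one variable. Its bivariate members are exactly those with log-concave coefficients and no internal zeros. See Brändén and Huh (2020), and Propositions 4.2 and 4.6 and Lemma 4.7 of Brändén et al. (2021).

Let $X=\sum_{i<n_0}y_ib_i$. Up to a fixed shift of exponents, its generating polynomial is

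$$\prod_{i<n_0}\ \sum_{a=0}^qp_i^*(a)\,x_{k_i}^ax_{\ell_i}^{q-a}.$$

By Assumption 4.2, this polynomial belongs to the class. Extracting all but two variables shows that the law of $X$ is unimodal on every line parallel to $b=b_{n_0}$. Hence $\omega(X,jb)\le\omega(X,b)$ for every integer $j\ge1$.

A union bound over pairs of responses now shows that the Bayes error for $y_{n_0}$ given $(S_0,\mathcal D)$ is at most $q^2\,\mathbb E\,\omega(X,b)$. On the other hand, Lemma A.1, subadditivity and exchangeability give $H(y_{n_0}\mid S_0,\mathcal D)\ge c$. Fano's inequality yields $\mathbb E\,\omega(X,b)\ge c$.

The vector $b$ is independent of the first $n_0-1$ measurements, so we may replace it by any $b_i$ with $i>n_0$. Adding $y_{n_0}b_{n_0}$ to $X$ then cannot decrease the overlap. ∎

### B.4 Proof of Lemma A.3

**Isolating random bits.** Let $p_0>0$ be a lower bound on all response probabilities when the parameters are bounded by $\alpha+1$. For $i>n_0$, write $b_i=o_i\bar b_i$. Here $\bar b_i$ is determined by the unordered pair and $o_i$ is a uniform sign.

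We generate $(o_i,y_i)$ as follows. With probability $p_0$, declare $i$ a *probe*. In that case draw independent uniform variables $o_i\in\{\pm1\}$, $a_i\in[q]$ and $z_i\in\{0,1\}$, and set

$$y_i=a_i-1+z_i\ \text{ if }o_i=1,\qquad y_i=a_i-z_i\ \text{ if }o_i=-1.$$

Otherwise draw $(o_i,y_i)$ from the residual law that restores the correct distribution. This law exists because each atom has true probability at least $p_0/2$ and probability at most $1/2$ for a probe.

Up to functions of $(o_i,a_i)$, a probe contributes $z_i\bar b_i$ to $S$ and $w_iz_i$ to $\langle u,T\rangle$, where $w_i=o_iu_{a_i}$. The $w_i$ are independent, centered and bounded by one, with variance $1/q$.

Let $\mathcal G$ record the first $n_0$ ordered pairs, the remaining unordered pairs, and the set of probes. Let $m$ be the number of probes. Put

$$S'=S_0+\sum_{\text{probes}}z_i\bar b_i,\qquad\mathcal H=(\mathcal G,S').$$

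Let $\mathcal O$ record $(o_i,a_i)$ for the probes and $(o_i,y_i)$ for the other $i>n_0$. Given $\mathcal G$, it is independent of $(y_1,\dots,y_{n_0},z)$. Moreover, $(\mathcal H,\mathcal O)$ determines $(\mathcal D,S)$.

**Entropy of the bits.** First take $\gamma=\gamma^*$. Given $\mathcal H$ and all the other bits, the observation relevant to $z_i$ is $S_0+z_i\bar b_i$. Its Bayes error, given $\mathcal G$, is $\omega(S_0,\bar b_i)/2$. Entropy is at least Bayes error. The chain rule and Lemma A.2 therefore give $H(z\mid\mathcal H)\ge cn$.

Let $\pi_0$ and $\pi'$ be the laws of $S_0$ and $S'$ given $\mathcal G$. Bayes' rule gives

$$-\log\mathbb P(z\mid\mathcal H)=m\log2-\log\pi_0(S_0)+\log\pi'(S'). \tag{B.2}$$

Now let $\|\gamma-\gamma^*\|_\infty\le\rho_0$. Couple the two models with the same $(\mathcal G,z)$, so that each of the first $n_0$ responses changes with probability at most $C\rho_0$. The vector of changes has entropy at most $n\{h_2(C\rho_0)+C\rho_0\log(2q)\}$. This bounds the change in both $H(S_0\mid\mathcal G)$ and $H(S'\mid\mathcal G)$. For small $\rho_0$, the mean of (B.2) thus remains at least $cn$.

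By Lemma B.1 and Hoeffding's inequality for $m$, the quantity (B.2) is at least $cn$ with probability $1-Ce^{-cn}$. It is always nonnegative. Markov's inequality then shows that, with probability $1-Ce^{-cn}$, the law of $z$ given the realized $\mathcal H$ has entropy at least $cn$.

**From entropy to variance.** Fix such an $\mathcal H$. By Lemma B.2, $\Sigma=\operatorname{Cov}(z\mid\mathcal H)\succeq\delta\Pi$, where $\delta$ is a constant and $\Pi$ is a projection of rank at least $\delta n$.

Regress the contribution of the first $n_0$ responses to $\langle u,T\rangle$ linearly on $z$, conditionally on $\mathcal H$. Call the coefficient vector $\beta$. The residual is uncorrelated with $z$, and conditioning on $\mathcal O$ does not alter their joint law. Hence

$$\operatorname{Var}(\langle u,T\rangle\mid\mathcal H,\mathcal O)\ge(w+\beta)^\top\Sigma(w+\beta)\ge\delta\|\Pi(w+\beta)\|_2^2.$$

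Both $\beta$ and $\Pi$ are determined by $\mathcal H$. For an independent copy $w'$ of $w$,

$$\mathbb P\Big(\|\Pi(w+\beta)\|_2^2\le\frac{\delta n}{4q}\,\Big|\,\mathcal H\Big)^2\le\mathbb P\Big(\|\Pi(w-w')\|_2^2\le\frac{\delta n}q\,\Big|\,\mathcal H\Big)\le2e^{-cn}.$$

For the last step, note that $\|\Pi(w-w')\|_2^2$ has mean at least $2\delta n/q$. The Hanson-Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $s$ by $2\exp\{-c\min(s^2/n,s)\}$.

Thus the variance given $(\mathcal H,\mathcal O)$ is at least $cn$ with probability $1-Ce^{-cn}$. Its conditional mean given $(\mathcal D,S)$ is a lower bound for $\operatorname{Var}(\langle u,T\rangle\mid\mathcal D,S)$. Markov's inequality and (3.2) complete the proof. ∎

### B.5 Proof of Lemma A.4

**Two flow problems.** Let $g(a)=\sum_{a'=1}^au_{a'}$, so that $\langle u,T\rangle=\sum_ig(y_i)$. Fix a small constant $\kappa>0$. For $j\in\{0,1\}$, linearly interpolate the concave sequence

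$$a\mapsto\log p_i^*(a)-\kappa a^2+j\kappa g(a)$$

on $[0,q]$, and subtract $\kappa x^2$. Call the resulting function $F_i^{(j)}(x)$. It is $2\kappa$-strongly concave. It differs from the interpolation of $\log p_i^*$ by a $4q\kappa$-Lipschitz function. Also,

$$\kappa\langle u,T\rangle=\sum_iF_i^{(1)}(y_i)-\sum_iF_i^{(0)}(y_i).$$

It suffices to approximate each sum separately, so we drop $j$.

For $M\ge1$ and $\zeta>0$, let $\varphi(x)=\max_{|\phi|\le M}(\phi x-\zeta\phi^2/2)$. This function is $M$-Lipschitz, vanishes at zero, and is at least $M|x|-\zeta M^2/2$. Define

$$V(s)=\max_{x\in[0,q]^n}\Big\{\sum_iF_i(x_i)-\sum_{v\text{ light}}\varphi\big((Ax-s)_v\big)\Big\},\qquad W(y)=V(Ay)-\sum_iF_i(y_i)\ge0.$$

We show that $W$ has small variance and that $V$ is close to a sum of local functions.

**Variance of $W$.** Write the maximizer at $s=Ay$ as $y+\xi$. If $y_i$ is resampled, the displacement $\xi$ remains feasible once its $i$-th coordinate is set to zero. So $W$ decreases by at most $CM|\xi_i|$. The one-sided Efron-Stein inequality gives

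$$\operatorname{Var}_{\theta,\gamma}W\le CM^2\,\mathbb E_{\theta,\gamma}\|\xi\|_1. \tag{B.3}$$

By flow decomposition, $\xi=\sum_Pw_P\xi^P$ over distinct routes, with $0<w_P\le q$ and with signs agreeing with those of $\xi$. Each path runs from a vertex where $A\xi>0$ to one where $A\xi<0$. Let $l(P)$ be the number of light endpoints of $P$, with $l(P)=0$ for cycles. Concavity gives

$$0\le W\le\sum_Pw_P\{r(P)+4q\kappa|P|-Ml(P)\}+\zeta M^2n.$$

Add $\kappa\|\xi\|_1=\kappa\sum_Pw_P|P|$ and use $\max(x,0)\le e^{x/2}$. This yields

$$\kappa\|\xi\|_1\le q\sum_{\text{all routes }P}\exp\{(r(P)+5q\kappa|P|-Ml(P))/2\}+\zeta M^2n.$$

Uniformly on $\mathcal N_{\rho_1}$, the mean of a summand is at most $e^{-Ml(P)/2}\prod_{i\in P}(e^{C(\rho_1+\kappa)}B_i)$. Choose $\rho_1$ and $\kappa$ so that $e^{C(\rho_1+\kappa)}\Lambda\le1-\varepsilon/2$ for large $d$. Note that $d\ge cn$ and $d\Lambda\le4n$.

By (A.1), cycles contribute at most $C$ in expectation, and paths with a light endpoint contribute at most $Cne^{-M/2}$. Any other path starts at a vertex of degree above $\Delta$. Given the edges of the path, this has probability at most $2n/(d\Delta)\le C/\Delta$, so these paths contribute at most $Cn/\Delta$. By (B.3),

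$$\mathbb E\sup_{\mathcal N_{\rho_1}}\operatorname{Var}_{\theta,\gamma}W\le CM^2n\big(e^{-M/2}+\Delta^{-1}+\zeta M^2+n^{-1}\big). \tag{B.4}$$

Choose $M$ large, then $\Delta\ge2$ large and $\zeta$ small. For large $n$, the right side is an arbitrarily small multiple of $n$.

**Locality of $V$.** Put $F_i^\dagger(t)=\max_{x\in[0,q]}\{F_i(x)+tx\}$. This function is convex and has a $1/(2\kappa)$-Lipschitz derivative. By the minimax theorem,

$$V(s)=\min_\phi\Big\{\sum_iF_i^\dagger(\langle b_i,\phi\rangle)-\langle\phi,s\rangle+\tfrac\zeta2\|\phi\|_2^2\Big\},$$

where $\phi$ has light coordinates in $[-M,M]$ and other coordinates zero. The minimizer $\phi(s)$ is unique, so $\nabla V(s)=-\phi(s)$.

Let $\Phi_s$ be the projected gradient step for this problem, with step size $\tau=(\zeta+\Delta/(2\kappa))^{-1}$. Put $\sigma=1-\tau\zeta<1$. Coordinatewise on the light vertices,

$$|\Phi_s(\phi)-\Phi_{s'}(\phi')|\le\Gamma|\phi-\phi'|+\tau|s-s'|.$$

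Here $\Gamma$ is the light block of $\sigma I-\tau ADA^\top$, and $D$ is diagonal with difference quotients of $(F_i^\dagger)'$ as entries. These entries lie in $[0,1/(2\kappa)]$. Thus $\Gamma$ is symmetric and nonnegative, has row sums at most $\sigma$, and links only equal or adjacent vertices.

Let $\phi^R(s)$ be the $R$-th iterate from zero. Its $v$-th coordinate depends only on the coordinates of $s$ within distance $R$ of $v$, and

$$\|\phi^R(s)-\phi(s)\|_\infty\le M\sigma^R. \tag{B.5}$$

Suppose $s-s'$ is supported on two vertices and has $\ell_1$ norm at most $2q$. Let $\mathcal F$ be the set of light vertices at distance at least $L\ge1$ from all light vertices in that support. Iterating the coordinatewise inequality gives

$$\sum_{v\in\mathcal F}|\phi_v^R(s)-\phi_v^R(s')|\le2q\tau\sum_{j\ge L}\sigma^j=2q\sigma^L/\zeta. \tag{B.6}$$

Letting $R\to\infty$ gives the same bound for $\phi$.

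Define $U_v(s)=-s_v\int_0^1\phi_v^R(ts)\,dt$. At $s=S$, this is bounded by $q\Delta M$ and has the required locality. Moreover,

$$V(S)-\sum_vU_v(S)=V(0)-\sum_{v\text{ light}}S_v\int_0^1(\phi_v-\phi_v^R)(tS)\,dt.$$

Change one response. Use (B.5) for the at most $2\Delta^L$ light vertices outside $\mathcal F$, and (B.6) for the rest. The displayed difference changes by at most

$$4q\Delta\big(\Delta^LM\sigma^R+\sigma^L/\zeta\big).$$

This is arbitrarily small if we take $L$ large and then $R$ large. By the Efron-Stein inequality, the variance of the difference is then an arbitrarily small multiple of $n$, uniformly in the parameters and the design. Combining this with (B.4) for $j=0,1$ proves the lemma. ∎

## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Stat. Soc. B*.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Ann. Math.*

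Brändén, P., Leake, J. and Pak, I. (2021). Lower bounds for contingency tables via Lorentzian polynomials. arXiv:2008.05907.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *J. Funct. Anal.*

Chen, Y., Yang, Z., Xie, Y. and Wang, Z. (2018). Contrastive learning from pairwise measurements. *NeurIPS*.

Davidson, R. R. (1970). On extending the Bradley-Terry model to accommodate ties in paired comparison experiments. *J. Amer. Statist. Assoc.*

Ding, J., Wu, Y., Xu, J. and Yang, D. (2023). The planted matching problem: sharp threshold and infinite-order phase transition. *Probab. Theory Relat. Fields*.

Fageot, J., Farhadkhani, S., Hoang, L.-N. and Villemaud, O. (2024). Generalized Bradley-Terry models for score estimation from paired comparisons. *AAAI*.

Fang, S., Han, R., Luo, Y. and Xu, Y. (2026). Recent advances in the Bradley-Terry model: theory, algorithms, and applications. arXiv:2601.14727.

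Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer.

Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica*.

Jochmans, K. (2018). Semiparametric analysis of network formation. *J. Bus. Econ. Stat.*

Muris, C., Pakel, C. and Zhang, Q. (2025). Dyadic data with ordered outcome variables. arXiv:2507.16689.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*.

Nguyen, H. N. and Onak, K. (2008). Constant-time approximation algorithms via local improvements. *FOCS*.

Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*

Semerjian, G., Sicuro, G. and Zdeborová, L. (2020). Recovery thresholds in the sparse planted matching problem. *Phys. Rev. E*.

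Shah, N. B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. J. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *J. Mach. Learn. Res.*

Yan, T. (2025). Inference in a generalized Bradley-Terry model for paired comparisons with covariates and a growing number of subjects. arXiv:2507.22472.
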